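# The exact finite time error of least squares for arbitrary linear dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error of ordinary least squares (OLS) on one trajectory of $X_{t+1}=AX_t+\eta_{t+1}$, for every matrix $A$. For Gaussian noise the error lies, with high probability, between constant multiples of an explicit function of $A$ and the horizon $T$. The constants depend only on the dimension, a bound on $\|A\|$ and the confidence level. Nothing is assumed about eigenvalues, Jordan structure or regularity. The function is the sum of a standard error and a bias. The bias shows that OLS also fails on regular systems, for a time logarithmic in their inverse distance to irregularity. We also prove an upper bound for all regular systems that is polynomial in the dimension and logarithmic in this distance.

## 1 Introduction

Given one trajectory of the system $X_{t+1}=AX_t+\eta_{t+1}$ in $\mathbb R^d$, the standard estimate of $A$ is the least squares fit. We ask how large its error is at a given $A$ and a given horizon $T$.

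Simchowitz et al. [SMT+18] bounded the error when no eigenvalue lies outside the unit circle. Faradonbeh et al. [FTM18] treated stable and explosive eigenvalues. Sarkar and Rakhlin [SR18] allowed eigenvalues anywhere, provided that $A$ is *regular*, meaning that each eigenvalue outside the unit circle has a one-dimensional eigenspace. Without regularity OLS is inconsistent [Nie08, PM13, SR18].

These results do not determine the error. At a fixed horizon the law of OLS is continuous in $A$, so the failure at an irregular matrix must spread to its regular neighbors. Existing bounds cannot say how far it spreads. They involve the conditioning of a Jordan basis, which also degenerates at matrices that are easy to learn. The general lower bounds in this literature are minimax statements, and do not describe the error at a given matrix.

Sharper results are available in parts of the parameter space. Instance-specific bounds for stable systems appear in [JP20, ZT26]. Consistency for a fixed autoregression with arbitrary roots goes back to [LW83]. Uniform asymptotics for cointegrated systems are developed in [HD23] under restrictions on the eigenstructure. We know of no earlier two-sided estimate that is uniform over all matrices of bounded norm.

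## 2 Contributions

- **The error of OLS for every matrix** (Theorem 1). We define a standard error $\nu_T(A)$ and a bias $b_T(A)$, and prove that the error is of order $\nu_T+b_T$. The upper bound, and the lower bound when the bias dominates, need only four moments and a bounded density. For Gaussian noise the bounds always match.

- **The size of the self-normalized martingale** (Theorem 1). The analysis in [SR18] bounds this term through a log-determinant. We show that it is of order $\sqrt{Tb_T}$, up to an additive constant.

- **The threshold for inconsistency** (Theorem 2). Suppose $A$ is at distance $\mu$ from having two eigenvectors for an explosive eigenvalue $\lambda$. Up to polynomial factors in $T$, this biases OLS while $|\lambda|^T\mu<1$, and stops doing so once $|\lambda|^T\mu^{d-1}>1$. Both exponents are attained.

- **Polynomial dependence on the dimension** (Theorem 3). For every regular matrix we give an upper bound with a universal constant, in which regularity enters only through $\log(1/\mu)$.

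The proofs write an explosive trajectory as an exponential trend plus a process driven by future noise. This decomposition, and its role in inconsistency, are known from [Nie08, PM13]. We also use a small-ball argument in the spirit of [SMT+18] and Le Cam's change of measure. The main new work is to control all cross terms uniformly in $A$, without a Jordan basis.

## 3 Notation and Definitions

A prime denotes transposition, so a superscript $T$ is always a power. We write $|\cdot|$ for the Euclidean norm of a state vector. The symbol $\|\cdot\|$ denotes the operator norm, or the Euclidean norm of a time series. Throughout, $X_0=0$ and $\|A\|\le R$ with $R\ge2$. The smallest modulus of an eigenvalue of $A$ is $\rho_{\min}$. Put
$$X=[X_0,\dots,X_{T-1}],\quad E=[\eta_1,\dots,\eta_T],\quad Y=XX',\quad S=EX'.$$
The OLS error is $\hat A-A=SY^{-1}$.

**Assumption 1.** The coordinates of the $\eta_t$ are i.i.d. with mean zero and variance one. Their fourth moment and their density are at most $C_\eta$.

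We write $P\lesssim Q$, or $P=O(Q)$, if the following holds. For each $\delta>0$ there are $C$ and $T_0$, depending only on $d,R,C_\eta,\delta$, such that $|P|\le CQ$ with probability at least $1-\delta$ when $T\ge T_0$. If the statement contains a free vector, the event covers all its values. We write $\asymp$ for bounds in both directions.

**Definition 1.** For $m\ge1$, a radius $r\in[1+\frac mT,\,1+\frac{m+1}T]$ is *$m$-admissible* if $\big||\lambda|-r\big|\ge\frac1{4dT}$ for every eigenvalue $\lambda$ of $A$.

Such a radius exists, since at most half of the interval is excluded. We fix any $1$-admissible $r$. The proofs work for any fixed $m$, with constants depending on $m$.

Let $L_c$ and $L_e$ be the $A'$-invariant subspaces for the eigenvalues with $|\lambda|<r$ and $|\lambda|>r$. Decompose vectors as $v=v_c+v_e$ accordingly. Let $U\in\mathbb R^{d\times k}$ be an orthonormal basis of $L_e$, and put $B=U'AU$, so that $U'A=BU'$. We always write $y=U'v_e$.

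**Definition 2.** Let
$$G=\sum_{j\ge1}B^{-j}B^{-j\prime},\qquad W(z)=\sum_{-\infty<t<T}B^tzz'B^{t\prime},\qquad V(z)=TG+W(z).$$
The *bias* is
$$b_T=T\,\frac{\mathbb E\operatorname{tr}\operatorname{adj}V(z)}{\mathbb E\det V(z)},\qquad z\sim N(0,G),$$
with $b_T=0$ if $k=0$. The *standard error* is
$$\nu_T=\sigma_T+\sqrt{b_T/T},\qquad \sigma_T=\begin{cases}\dfrac1T+\sqrt{\dfrac{(1-\rho_{\min})_+}{T}}&\text{if }\rho_{\min}<r,\\[2mm] 0&\text{otherwise.}\end{cases}$$

We will see that $b_T/T$ is the typical size of $\|V(z)^{-1}\|$.

## 4 Main Results

**Theorem 1.** *Let Assumption 1 hold and let $\delta>0$. There are $c,C,T_0>0$, depending only on $d,R,C_\eta,\delta$, such that for every $A$ with $\|A\|\le R$ and every $T\ge T_0$, with probability at least $1-\delta$:*

- *(a) $c\,\nu_T\le\lambda_{\min}(Y)^{-1/2}\le C\nu_T$.*
- *(b) $c\,b_T-C\nu_T\le\|\hat A-A\|\le C(\nu_T+b_T)$.*
- *(c) $c\sqrt{Tb_T}-C\le\|SY^{-1/2}\|\le C(1+\sqrt{Tb_T})$.*
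- *(d) If the noise is Gaussian, then*
$$c\,(\nu_T+b_T)\le\|\hat A-A\|\le C(\nu_T+b_T).$$

**Proof.** We use four propositions, proved in the appendices.

### Behavior of $Y$

**Proposition 4.1.** *For all $v$, $|v_c|\lesssim\sigma_T\|v'X\|$ and $|v_e|\lesssim\sqrt{b_T/T}\,\|v'X\|$. If $L_c$ or $L_e$ is nontrivial, the reverse of the corresponding inequality holds for some nonzero vector in it.*

This gives (a).

### Behavior of the cross terms

Define $Dv=U(B')^{-1}y\in L_e$. Since $\|B\|\le R$ and $|\det B|\ge1$, we have $|Dv|\asymp|v_e|$.

**Proposition 4.2.** *For all $v$, $|Sv+TDv|\lesssim\|v'X\|$.*

**Proposition 4.3.** *There is a deterministic symmetric matrix $K$ with range $L_c$ such that $|KYv-Tv_c|\lesssim\|v'X\|$ for all $v$.*

Propositions 4.1 and 4.2 give (c), as well as the expansion
$$\hat A-A=-TDY^{-1}+O(\nu_T).\tag{1}$$

To evaluate the first term, take a unit vector $a$ and put $v=Y^{-1}a$ and $w=v-Ka/T$. Then $w_e=v_e$. By Proposition 4.3, for all $x$,
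$$x'Yw=a'x_e+O(\|x'X\|/T).\tag{2}$$
Taking $x=w$ gives
$$\|w'X\|^2=a'w_e+O(\|w'X\|/T).\tag{3}$$
Proposition 4.1 now yields $\|w'X\|\lesssim1/T+\sqrt{b_T/T}$. A second application yields $T|v_e|\lesssim\sqrt{b_T/T}+b_T$. With (1), this is the upper bound in (b).

For the lower bound we may assume that $Tb_T$ exceeds a large constant, since otherwise $b_T\lesssim\nu_T$. Choose a unit $a\in L_e$ with $\|a'X\|\lesssim\sqrt{T/b_T}$. Taking $x=a$ in (2) gives $a'Yw\ge1/2$. Hence $\|w'X\|\gtrsim\sqrt{b_T/T}$, which is a large multiple of $1/T$. By (3), $T|v_e|\gtrsim b_T$, and (1) completes (b).

### The lower bound for Gaussian noise

**Proposition 4.4.** *Fix $C_1$. Suppose the noise is Gaussian and $b_T\le C_1\nu_T$. Then $\mathbb P(\|\hat A-A\|\ge c\nu_T)\ge c$ for $T\ge T_0$, where $c>0$ and $T_0$ depend only on $d,R,C_1$.*

Together with (b), this shows that $\|\hat A-A\|\ge c(\nu_T+b_T)$ with probability at least $c$, for every $A$. Now
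$$\|\hat A-A\|_F^2=\frac{\|S\operatorname{adj}Y\|_F^2}{(\det Y)^2}$$
is a ratio of nonnegative polynomials of degree at most $4d$ in Gaussian variables. By Markov's inequality and the Carbery–Wright inequality (P2) of Appendix B, each polynomial is $\asymp$ its mean. So $\|\hat A-A\|$ is $\asymp$ a deterministic number. That number must be $\gtrsim\nu_T+b_T$, which proves (d). ∎

For normal matrices the bias has a closed form.

**Corollary 4.5.** *Let $A$ be normal, and let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $B$, with multiplicity. Put*
$$\epsilon_j=|\lambda_j|-1,\qquad\pi_j=\prod_{i\ne j}\frac{|\lambda_i-\lambda_j|}{|\bar\lambda_i\lambda_j-1|}.$$
*Then*
$$b_T\asymp\max_j\ \min\Big\{\epsilon_j,\ \frac{T\epsilon_j^2}{|\lambda_j|^{2T}\pi_j^2}\Big\}.$$

**Proof.** Appendix C shows that $b_T\asymp T\|V(z)^{-1}\|$ for $z\sim N(0,G)$. In a unitary eigenbasis, $G$ is diagonal with $G_{jj}\asymp1/\epsilon_j$, and $|z_j|^2\asymp1/\epsilon_j$. The matrix $W(z)$ is the Cauchy matrix $[(\lambda_i\bar\lambda_j-1)^{-1}]$, scaled on both sides by $\operatorname{diag}(\lambda_j^Tz_j)$. Cauchy's determinant formula gives
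$$\min_{y_j=1}y^*W(z)y\asymp|\lambda_j|^{2T}\pi_j^2/\epsilon_j^2.$$
Together with $V\succeq TG$, this bounds each $(V^{-1})_{jj}$ and proves the upper bound.

For the lower bound, keep coordinate $j$ and the coordinates $i$ whose factor in $\pi_j$ is at most $1/2$. This changes $\pi_j$ by at most a factor $2^d$, and the retained indices have $\epsilon_i\asymp\epsilon_j$. The minimizer supported on them satisfies $|y|\ge1$ and
$$y^*V(z)y\lesssim\big(T/\epsilon_j+|\lambda_j|^{2T}\pi_j^2/\epsilon_j^2\big)|y|^2.\qquad∎$$

The products $\pi_j$ are Carleson's interpolation constants for the points $1/\lambda_j$.

## 5 Inconsistency of OLS

The counterexample in [SR18] is $1.1\,I_2$. Consider its neighbors $A=\operatorname{diag}(1.1,\,1.1+g)$ with $0\le g\le1/T$, and put $x=1.1^Tg$. For Gaussian noise, Theorem 1 and Corollary 4.5 give
$$\|\hat A-A\|\asymp\begin{cases}1,&x\le\sqrt T,\\ T/x^2,&\sqrt T\le x\le T,\\ 1/x,&x\ge T.\end{cases}$$
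The error stays constant until the explosion has magnified the gap. It then falls through a short phase dominated by bias, and finally equals the standard error.

For general matrices the eigenvalue gap must be replaced by another quantity.

**Definition 3.** For $d\ge2$, the *regularity margin* $\mu(\lambda)$ of an eigenvalue $\lambda$ is the second smallest singular value of $\lambda I-A$, capped at $1$. Let $\mu_*$ be the minimum of $\mu(\lambda)$ over eigenvalues with $|\lambda|>1$, or $1$ if there are none.

Apart from the cap, $\mu(\lambda)$ is the distance from $A$ to the complex matrices that have two independent eigenvectors for $\lambda$. So $A$ is regular exactly when $\mu_*>0$. The margin stays of order one near a single Jordan block, where eigenvector bases degenerate.

**Theorem 2.** *Let $d\ge2$ and $n=d(d+2)$. Taking maxima over eigenvalues with $|\lambda|>1$, and with $\max\emptyset=0$, define*
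$$\beta_T^-=\max\{\log|\lambda|:\ |\lambda|^T\mu(\lambda)\le T^{-n}\},$$
$$\beta_T^+=\max\{\log|\lambda|:\ |\lambda|^T\mu(\lambda)^{d-1}\le T^{n}\}.$$
*There are $c,C,T_0>0$, depending only on $d,R$, such that for $T\ge T_0$,*
$$c\,\beta_T^--C/T\ \le\ b_T\ \le\ C(\beta_T^++1/T).$$
*In particular, under Assumption 1,*
$$\|\hat A-A\|\lesssim\sigma_T+\frac{\log(T/\mu_*)}T.$$

The proof is in Appendix E. Corollary 4.5 shows that both exponents of $\mu$ are attained. For exponent $1$, take a diagonal matrix with two eigenvalues at distance $g$ and the rest well separated. For exponent $d-1$, take $1.1\,I+g\operatorname{diag}(1,\dots,d)$.

The constants above depend on $d$ in an unspecified way. The next bound makes that dependence polynomial. It is proved in Appendix G.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let the noise be Gaussian, $A$ regular, $d\ge2$ and $0<\delta<1/2$. Put*
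$$n_*=d^3\log(RT/\delta)+d^2\log(1/\mu_*).$$
*If $T\ge Cn_*$, then $\|\hat A-A\|\le CR\sqrt{n_*/T}$ with probability at least $1-\delta$.*

## 6 Discussion

Sarkar and Rakhlin suggested that the conditioning of $Y$ decides whether OLS is consistent. Proposition 4.1 identifies the relevant quantity:
$$b_T\asymp T/\lambda_{\min}(U'YU).$$
So OLS is consistent along a bounded sequence of matrices $A_T$ exactly when the sample covariance grows faster than $T$ in every explosive direction. This resembles the sufficient condition of Lai and Wei [LW82], but it concerns only the explosive subspace and it is also necessary.

For fixed $A$ and large $T$, the matrix $B^{-T}W(z)B^{-T\prime}$ does not depend on $T$. It is almost surely invertible if $A$ is regular, and always singular otherwise. For Gaussian noise, Theorem 1 therefore gives the following exact orders, with constants now depending on $A$.

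| Matrix | OLS error |
|---|---|
| irregular | $1$ |
| regular, $\rho_{\min}<1$ | $T^{-1/2}$ |
| regular, $\rho_{\min}=1$ | $T^{-1}$ |
| regular, $\rho_{\min}>1$ | $\lVert A^{-T}\rVert$ |

In particular, the factors of $\log T$ in the bounds of [SR18] for mixed spectra are unnecessary.

We have not tracked the dependence of Theorem 1 on $d$ or $\delta$, and we do not claim that the power of $d$ in Theorem 3 is optimal. When the standard error dominates, the matching lower bound is proved only for Gaussian noise.

## A Matrix Lemmas

We work with the Hilbert norm
$$\gamma(v)^2=\sum_{j\ge0}r^{-2j}|v_c'A^j|^2+\sum_{j\ge1}r^{2j}|y'B^{-j}|^2 .$$

**Lemma A.1.** *Let $(f_j)_{j\ge0}$ satisfy a linear recurrence of order at most $d$ whose roots have modulus at most $\varrho$. For $1\le\theta<1/\varrho$,*
$$\sum_j\theta^{2j}|f_j|^2\le\Big(\frac{\theta-\varrho}{1-\theta\varrho}\Big)^{2d}\sum_j|f_j|^2.$$

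**Proof.** The generating function is $g(x)/\prod_i(1-\lambda_ix)$, where $\deg g$ is less than the order. Factor it as
$$\prod_i\frac{x-\bar\lambda_i}{1-\lambda_ix}\ \cdot\ \frac{g(x)}{\prod_i(x-\bar\lambda_i)}.$$
The first factor has modulus $1$ on $|x|=1$, and at most $\big(\frac{\theta-\varrho}{1-\theta\varrho}\big)^d$ on $|x|=\theta$. The second is analytic on $|x|\ge1$, including infinity, so its mean square decreases with the radius. Apply Parseval's identity. ∎

Taking $\theta=r$ and $1/\varrho=r+\frac1{4dT}$ gives
$$\gamma(v_e)^2\asymp y'Gy.\tag{4}$$

Let $U_c$ be an orthonormal basis of $L_c$, and define
$$F=U_c'AU_c/r,\qquad\Gamma=\sum_{j\ge0}F^jF^{j\prime},\qquad K=U_c\Gamma^{-1}U_c'.$$
Put $h_j=r^{-j}KA^j$ and $h(z)=\sum_jh_jz^{-j}$. If $L_c=0$, put $K=0$.

**Lemma A.2.** *Suppose $L_c\ne0$. Then:*

- *(i) $\max_{v\in L_c}|v|^2/\gamma(v)^2=\|K\|\asymp1-\rho_{\min}/r\asymp T\sigma_T^2$, and $|\det F|^2\ge(1-\|K\|)^d$.*
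- *(ii) $\|I-h(z)\|\le1$ for $|z|\ge1$.*
- *(iii) $\sum_j(j+1)\|h_j\|_F^2\le2d$.*

**Proof.** Work in the coordinates $U_c$. Since $\Gamma=I+F\Gamma F'$, the matrix $J=\Gamma^{-1/2}F\Gamma^{1/2}$ satisfies $JJ'=I-\Gamma^{-1}$. So $J$ is a contraction and $\|K\|=1-\sigma_{\min}(J)^2$. Also
$$(\rho_{\min}/r)^d\le|\det J|\le\sigma_{\min}(J)\le\rho_{\min}/r.$$
These facts and the admissibility of $r$ give (i).

For $|z|=1$ and $Q=(I-F/z)^{-1}$, the equation for $\Gamma$ gives $QQ^*=Q\Gamma+\Gamma Q^*-\Gamma$. Since $h=\Gamma^{-1}Q$, we obtain $(I-h)(I-h)^*=I-\Gamma^{-1}$. The maximum principle gives (ii).

Finally, $\sum_{j\ge i}\|h_j\|_F^2=\operatorname{tr}\big(J^{i\prime}(I-JJ')J^i\big)$. For $i=0$ this is at most $d$. For $i\ge1$ it is at most $\|J^{i-1}\|_F^2-\|J^i\|_F^2$, because $J'(I-JJ')J\preceq I-J'J$. Summing over $i$ gives (iii). ∎

**Lemma A.3.** *If $y$ lies in a $B'$-invariant subspace whose eigenvalues satisfy $\log|\lambda|\le\beta$, then $|y|^2\le(e^{2d\beta}-1)\,y^*Gy$.*

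**Proof.** Restrict to that subspace in orthonormal coordinates. There $BGB^*=I+G$, so $1+\|G^{-1}\|\le\det(I+G^{-1})=|\det B|^2$. ∎

## B Probabilistic Inequalities

Let $\xi$ have i.i.d. coordinates as in Assumption 1.

**(P1)** [RV15, Theorem 1.1]. An orthogonal projection of $\xi$ of rank $q$ has density at most $(CC_\eta)^q$. Hence a linear image in $\mathbb R^q$ with covariance $\Sigma$ has density at most $(CC_\eta)^q/\sqrt{\det\Sigma}$. This extends to infinite series by truncation, since convolution does not increase a density bound.

**(P2)** [CW01, Theorem 8]. If $p\ne0$ is a polynomial of degree at most $q$ in a Gaussian vector of any dimension, then $\mathbb P(|p|\le\epsilon\,\mathbb E|p|)\le Cq\epsilon^{1/q}$.

**(P3)** If $f=Q_1\xi$ and $g=Q_2\xi$, expanding the quadratic form gives
$$\operatorname{Var}\langle f,g\rangle\le CC_\eta\|Q_1'Q_2\|_F^2\le CC_\eta\|Q_1\|^2\,\mathbb E\|g\|^2.$$
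For a deterministic orthogonal projection $P$, also $\mathbb E\|Pf\|^2\le\operatorname{rank}(P)\|Q_1\|^2$.

**(P4)** [AYPS11; SR18, Proposition 3.1]. Suppose the noise is Gaussian and column $t$ of $Q$ depends only on $\eta_1,\dots,\eta_t$, for $0\le t<T$. For fixed $\epsilon>0$, with probability at least $1-\delta$,
$$\|EQ'(QQ'+\epsilon I)^{-1/2}\|^2\le C\big(d+\log\det(I+QQ'/\epsilon)+\log(1/\delta)\big).$$

A second moment bound that is linear in $v$ becomes uniform in $v$ when applied to a $\gamma$-orthonormal basis. We use this without further comment.

## C Upper and Lower Bounds for $Y$

Extend the noise to an i.i.d. sequence $(\eta_s)_{s\in\mathbb Z}$. Put $a_s=1$ for $1\le s\le T$ and $a_s=r^s$ otherwise, so that $a_s\asymp r^s$. Define $N_t$ and $Z$ by
$$v'N_t=\sum_{s\le t}a_sv_c'A^{t-s}\eta_s-\sum_{s>t}a_sy'B^{t-s}U'\eta_s,\qquad Z=\sum_{s\ge1}a_sB^{-s}U'\eta_s.$$
The series converge because $r$ separates the two parts of the spectrum. For $0\le t<T$ we have $N_{t+1}=AN_t+\eta_{t+1}$, and hence $X_t=N_t-A^tN_0$.

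Let $\mathcal H\subset\mathbb R^T$ be the $d$-dimensional space of sequences annihilated by the characteristic polynomial of $A$. Define $\tilde X$ by $v'\tilde X_t=v_c'X_t+v_e'N_t$, and put $\Phi=[B^tZ]_{0\le t<T}$. Then
$$v'X=v'\tilde X+y'\Phi,\qquad y'\Phi\in\mathcal H,\qquad\mathbb E\|v'\tilde X\|^2\lesssim T\gamma(v)^2.\tag{5}$$

**Lemma C.1.** *For all $v$, $\operatorname{dist}(v'X,\mathcal H)\gtrsim\sqrt T\,\gamma(v)$.*

**Proof.** We may replace $X$ by $N$, since the rows of their difference lie in $\mathcal H$. Let $\tau=\lfloor T/(3d)\rfloor$. Fix an offset $0\le o<\tau$ and consider the times $t_i=o+i\tau$ for $0\le i<3d$.

*One direction.* Fix $v$ with $\gamma(v)=1$. Replacing each $a_s$ by $r^s$ changes the covariance of $(v'N_{t_i})_i$ by bounded factors. It turns $v'N_t$ into $r^tx_t$, where $x_t$ is stationary with variance one. Let $L$ be the lag by $\tau$ steps, and put
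$$p(L)=\prod_{|\lambda|<r}\big(1-(\lambda/r)^\tau L\big)\prod_{|\lambda|>r}\big(1-(r/\lambda)^\tau L^{-1}\big).$$
By Cayley–Hamilton, $p(L)x_t$ involves only $d\tau$ consecutive noise vectors. So $(x_{o+i\tau})_i$ has spectral density $|g|^2/|p|^2$ for a polynomial $g$ of degree less than $d$.

Admissibility keeps the numbers $|\lambda/r|^\tau$ and $|r/\lambda|^\tau$ in $p$ bounded away from one. Hence $|p|\asymp1$ on the unit circle, and $\|g\|_{L^2}\asymp1$. By compactness, $\|gq\|_{L^2}\gtrsim\|g\|_{L^2}\|q\|_{L^2}$ for polynomials $g,q$ of degree less than $3d$. The covariance of $(v'N_{t_i})_i$ is therefore $\gtrsim I$, and by (P1) this vector has a bounded density.

*All directions.* Use coordinates in which $\gamma$ is the Euclidean norm, and let $Q=[N_{t_i}]_i$. Choose a constant $M$ with $\mathbb P(\|Q\|>M)\le\delta/2$. Let $\mathcal H_o\subset\mathbb R^{3d}$ be a $d$-dimensional space containing the restriction of $\mathcal H$ to the times $t_i$.

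Suppose $\|Q\|\le M$ and $\operatorname{dist}(v'Q,\mathcal H_o)\le\epsilon$ for some unit $v$. Then the distance is at most $2\epsilon$ at some point of a net of size $(3M/\epsilon)^d$. For a fixed net point this event has probability at most $CM^d\epsilon^{2d}$. So for a small constant $\epsilon$, with probability at least $1-\delta$, the distance exceeds $\epsilon$ for all unit $v$.

*All offsets.* By Markov's inequality, this holds for at least half of the offsets with probability at least $1-2\delta$. Sum the squared distances over those offsets. ∎

**Proof of Proposition 4.1.** Lemma C.1, (5) and the triangle inequality give
$$\|v'X\|^2\asymp T\gamma(v)^2+\|y'\Phi\|^2.\tag{6}$$
By (4), $\operatorname{Cov}(Z)\asymp G$. The negative times in $W(Z)$ contribute
$$\mathbb E\sum_{t<0}(y'B^tZ)^2\lesssim\sum_{j\ge1}j\,|y'B^{-j}|^2\le T\gamma(v_e)^2.$$
Consequently
$$\|v'X\|^2\asymp T\gamma(v_c)^2+y'V(Z)y.\tag{7}$$
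Lemma A.2(i) now gives the claims about $v_c$.

The vector $\zeta=G^{-1/2}Z$ has bounded covariance and, by (P1), bounded density. On any fixed ball its law is at most a constant times the standard Gaussian law. By (P2) and equivalence of norms, every nonnegative polynomial in $\zeta$ of degree at most $2d$ is therefore $\asymp$ its Gaussian mean. Apply this to $\operatorname{tr}\operatorname{adj}V$ and $\det V$ to get
$$\|V(Z)^{-1}\|\asymp b_T/T.\tag{8}$$
The same holds with $z\sim N(0,G)$ in place of $Z$. Equations (7) and (8) give the claims about $v_e$. ∎

## D Cross Terms

**Proof of Proposition 4.2.** By (5), $Sv=E\tilde X'v+E\Phi'y$. The coefficient of $\eta_{t+1}$ in $v'\tilde X_t$ is $-y'B^{-1}U'$. So the first term has mean $-TDv$, and (P3) gives
$$|E\tilde X'v+TDv|\lesssim\sqrt T\,\gamma(v).\tag{9}$$
The second term has norm at most $\|EP_{\mathcal H}\|\,\|y'\Phi\|\lesssim\|y'\Phi\|$. Now apply (6). ∎

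**Proof of Proposition 4.3.** Fix a coordinate vector $a$ and put $f=a'KX$. By Lemma A.2(ii), the linear map from the noise to $f$ has norm at most $2r^T\lesssim1$. By (P3), (5) and (6),
$$a'KYv=\mathbb E\langle f,v'\tilde X\rangle+O(\|v'X\|).$$

The variable $f_t$ depends on noise up to time $t$, and $v_e'N_t$ depends on later noise. Put $c_j=\langle a'h_j,\,r^{-j}v_c'A^j\rangle$. Then
$$\mathbb E\langle f,v'\tilde X\rangle=\sum_j(T-1-j)_+\,r^{2j}c_j,\qquad Ta'v_c=T\sum_jc_j.$$
The two weights differ by $O(\min\{j+1,T\})$, which is $O(\sqrt{T(j+1)})$. By Cauchy–Schwarz and Lemma A.2(iii), the two sums differ by $O(\sqrt T\gamma(v))$. Apply (6). ∎

## E Regularity and Invertibility

An approximate left eigenvector of $B$ gives one of $A$ with the same residual. So when $k\ge2$, the second smallest singular value of $\lambda I-B$ is at least $\mu(\lambda)$.

**Lemma E.1.** *Let $w$ be a unit vector with $w^*B=\lambda w^*$. Let $z$ satisfy $w^*z\ne0$, and let $a$ be a unit vector. There is a function $g$, analytic on a neighborhood of the disc*
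$$|\zeta-\lambda|\le\mu(\lambda)\frac{|w^*z|}{4|z|},$$
*such that $(\zeta-B)^{-1}(a-g(\zeta)z)$ extends analytically to that neighborhood and $|g|\le2/|w^*z|$ on the disc.*

**Proof.** Let $x$ be a unit vector with $Bx=\lambda x$, and write $\mu=\mu(\lambda)$. Put $M(\zeta)=\zeta-B+\mu wx^*$. Then $\sigma_{\min}(M(\lambda))\ge\mu$, so $\|M(\zeta)^{-1}\|\le4/(3\mu)$ on the disc. The row vector
$$\psi(\zeta)=\mu x^*M(\zeta)^{-1}=w^*-(\zeta-\lambda)w^*M(\zeta)^{-1}$$
satisfies $|\psi|\le4/3$ and $|\psi z|\ge\frac23|w^*z|$ there.

Take $g=\psi a/\psi z$. Then $x^*M^{-1}(a-gz)=0$, so $(\zeta-B)M^{-1}(a-gz)=a-gz$. The required extension is $M^{-1}(a-gz)$. ∎

**Proof of Theorem 2.** By (8), it suffices to estimate $\|V(z)^{-1}\|$ for $z\sim N(0,G)$.

Cramer's rule bounds the resolvent of $B$ on the unit circle by $O(T^d)$. So $\|G\|\lesssim T^{2d}$ and $|z|\lesssim T^d$. Fix a unit left eigenvector $w$ for each eigenvalue of $B$. Since $G\succeq R^{-2}I$, we have $|w^*z|\gtrsim1$ for all of them.

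*Upper bound.* Call an eigenvalue of $B$ *resolved* if $|\lambda|^T\mu(\lambda)^{d-1}>T^n$. Around each eigenvalue of $B$ draw the closed disc of radius
$$\varrho_\lambda=T^{-d-2}\min\big\{1,\,(T^n|\lambda|^{-T})^{1/(d-1)}\big\}.$$
Eigenvalues within $1/T$ of each other have comparable radii. So the component of the union of discs that contains $\lambda$ has diameter and boundary length $O(\varrho_\lambda)$. Its boundary is at distance $\gtrsim\varrho_\lambda$ from every eigenvalue of $B$.

Let $\Pi$ be the spectral projector of $B$ for the components that contain a resolved eigenvalue. For resolved $\lambda$ we have $\varrho_\lambda\le T^{-d-2}\mu(\lambda)$, so Lemma E.1 applies on its whole component.

Given a unit vector $a$, consider the function equal to $\zeta^{k-T}g(\zeta)$ on each such component and to zero on the others. Let $p$ be its Hermite interpolant of degree less than $k$ at the eigenvalues of $B$. Cauchy's formula and the lemma give
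$$B^{T-k}p(B)z=\Pi a.$$

Write $p$ in Newton form. Each divided difference is a contour integral with at most $d$ linear factors in the denominator. So the coefficients of $p$ are
$$\lesssim\max_{\lambda\text{ resolved}}|\lambda|^{-T}\varrho_\lambda^{-(d-1)}=T^{-d-2}.$$
It follows that $|\Pi'y|\lesssim T^{-d-2}(y'W(z)y)^{1/2}$ for all $y$.

The remainder $y_0=y-\Pi'y$ belongs to unresolved eigenvalues. By Lemma A.3,
$$|y_0|^2\lesssim\beta_T^+\big(y'Gy+T^{2d}|\Pi'y|^2\big)\lesssim\frac{\beta_T^+}{T}\,y'V(z)y.$$
Thus $T\|V(z)^{-1}\|\lesssim\beta_T^++1/T$.

*Lower bound.* Let $|\lambda|^T\mu(\lambda)\le T^{-n}$. We may assume $|\lambda|\ge1+10/T$. There is a two-dimensional complex space of vectors $u$ with $|u^*(\lambda-A)|\le\mu(\lambda)|u|$. Choose a unit vector in it with $u^*Uz=0$.

Take a circle around $\lambda$, of radius in $[1/T,2/T]$, at distance at least $1/(4dT)$ from the spectrum. It encloses only eigenvalues of $B$. On it,
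$$u^*(\zeta-A)^{-1}=\frac{u^*}{\zeta-\lambda}+O(\mu(\lambda)T^{d+1}).$$
Define $y$ by $y^*U'=\frac1{2\pi i}\oint u^*(\zeta-A)^{-1}d\zeta$. Integrating against $\zeta^t$ gives
$$\sum_{-\infty<t<T}|y^*B^tU'-\lambda^tu^*|^2\lesssim T^{2d+1}\mu(\lambda)^2|\lambda|^{2T}\le T^{2d+1-2n}.$$

The term $t=0$ shows $|y|\ge1/2$. The terms $t<0$ show $y^*Gy\lesssim1/(|\lambda|^2-1)$. Since $u^*Uz=0$, also $y^*W(z)y\lesssim T^{4d+1-2n}\le1$. Hence $T\|V(z)^{-1}\|\gtrsim|\lambda|^2-1\ge\log|\lambda|$.

The last claim follows from Theorem 1, because $\beta_T^+\lesssim\log(T/\mu_*)/T$ and $\sqrt{b_T/T}\le b_T+1/T$. ∎

## F Optimality of the Bound

We prove Proposition 4.4, and drop the subscript $T$. The hypothesis $b\le C_1\nu$ leaves two possibilities. If $\sigma>0$, then $\sigma\ge1/T$, and so $\nu\lesssim\sigma$. If $\sigma=0$, then $b\lesssim1/T$ and $\nu\lesssim1/T$. Let $M$ be a large constant, chosen in Case 2.

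### Case 1: $\sigma>0$ and $\nu\lesssim\sigma$

We construct a nearby system, statistically close to $A$, under which OLS moves away from $A$.

*The perturbation.* Let $a\in L_c$ be a unit top eigenvector of $K$. Orthogonal projection from $L_e^\perp$ to $L_c$ is bijective. So there is a unit $u\perp L_e$ whose projection onto $L_c$ is $\kappa a$ with $0<\kappa\le1$.

Put $v=a$ if $\|K\|>1/2$, and $v=A'a$ otherwise. By Lemma A.2(i), $|v|\asymp1$ and $\gamma(v)^2\lesssim1/(T\sigma^2)$. For a constant $\alpha\ge1$, let
$$A_\alpha=A-\alpha\sigma uv',\qquad\ell(z)=1+\alpha\sigma v'(z-A)^{-1}u.$$
Take $T$ large enough that $\alpha\sigma\le1/(8R)$. All implicit constants below are independent of $\alpha$.

For $|z|\ge r$ put $\phi(z)=a'h(z/r)a$. By Lemma A.2(ii), $|1-\phi|\le1$. For the two choices of $v$ we have, respectively,
$$\ell=1+\frac{\alpha\sigma\kappa\,\phi}{z\|K\|},\qquad\ell=1+\alpha\sigma\kappa\Big(\frac{\phi}{\|K\|}-1\Big).$$
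In both cases $|\ell|\ge1/2$ for $|z|\ge r$.

*The spectrum of $A_\alpha$.* Both $L_c$ and $L_e$ remain invariant, and the process $U'X$ is unchanged. The characteristic polynomial on $L_c$ is multiplied by $\ell$, so its roots stay inside radius $r$.

If $\|K\|\le1/2$, the determinant on $L_c$ is multiplied by $1-\alpha\sigma\kappa$. Therefore
$$1-\rho_{\min}(A_\alpha)/r\le\alpha\sigma+d(1-\rho_{\min}/r)\lesssim\alpha T\sigma^2.$$
If $\|K\|>1/2$, the final bound is trivial, because $T\sigma^2\asymp1$.

Choose an $(m+1)$-admissible radius for $A_\alpha$. The resulting explosive subspace lies in $L_e$. Applying Proposition 4.1 to both systems gives $b(A_\alpha)\lesssim b$. Hence $\nu(A_\alpha)\lesssim\sqrt\alpha\,\sigma$.

*OLS under $A_\alpha$.* Since $u\perp L_e$, the bias term in (1) vanishes in row $u$. So under $A_\alpha$,
$$|u'(\hat A-A_\alpha)|\lesssim\sqrt\alpha\,\sigma,\qquad\text{while}\qquad|u'(A_\alpha-A)|\gtrsim\alpha\sigma.$$
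Fix $\alpha$ large. Then $\|\hat A-A\|\ge\sigma$ with probability at least $1/2$ under $A_\alpha$.

*Change of measure.* We have $v'(z-A_\alpha)^{-1}=v'(z-A)^{-1}/\ell(z)$. Parseval's identity on $|z|=r$ gives $\mathbb E_{A_\alpha}(v'X_t)^2\lesssim\gamma(v)^2$. Thus
$$\mathrm{KL}(\mathbb P_{A_\alpha}\Vert\mathbb P_A)=\frac{\alpha^2\sigma^2}2\sum_{t<T}\mathbb E_{A_\alpha}(v'X_t)^2\lesssim\alpha^2.$$
By data processing, an event of $\mathbb P_{A_\alpha}$-probability at least $1/2$ has $\mathbb P_A$-probability at least $\frac14e^{-2\mathrm{KL}}$. This proves the claim.

### Case 2: $\sigma=0$ and $\rho_{\min}>1+M/T$

Here we may take $U=I$ and $B=A$. Implicit constants in this case do not depend on $M$. Let $T\ge M$ and $\theta=1+M/(2T)$. By Lemma A.1, every sequence with characteristic roots $1/\lambda$ satisfies
$$\sum_j\theta^{2j}|f_j|^2\le16^d\sum_j|f_j|^2.\tag{10}$$

*The trend dominates.* Write $V=V(Z)$. By (8), $V\gtrsim T^2I$. Also $A^{-1}VA^{-1\prime}\preceq V$, by the definition of $V$. So $|v'A^{-j}|^2\lesssim v'Vv/T^2$ for every $j\ge0$.

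By (10), at least half of $v'Gv$ comes from its first $O(T/M)$ terms. Using (4) and (7), we conclude that
$$T\gamma(v)^2\lesssim\|v'X\|^2/M.$$
By (5), the matrix $W_0=\Phi\Phi'$ therefore equals $Y$ up to a relative error $O(M^{-1/2})$. Combining this with (9) and Theorem 1(c) gives
$$\hat A-A=(E\Phi'-TD)W_0^{-1}+O(M^{-1/2}\nu).\tag{11}$$

*Conditioning on $Z$.* Let $a$ be a unit top eigenvector of $W_0^{-1}$, and put $f=\Phi'W_0^{-1}a\in\mathcal H$. These are functions of $Z$, and $\|f\|\asymp\nu$.

Apply (10) backwards from time $T-1$. For large $M$, all but an arbitrarily small fraction of $\|f\|^2$ lies on $t\ge T/2$. By (10) again, and since $r^2\le\theta$, the noise coefficients of any linear functional of $Z$ have all but an arbitrarily small fraction of their squared norm on $s\le T/2$.

So, given $Z$, the first coordinate of $Ef$ is Gaussian with variance at least $\|f\|^2/2$. The vector $TDW_0^{-1}a$ is determined by $Z$. Hence the main term of (11), applied to $a$, has norm at least $\|f\|/4$ with conditional probability at least $1/2$. Fix $M$ large enough to absorb the remainder.

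### Case 3: $\sigma=0$ and $\rho_{\min}\le1+M/T$

Replace $r$ by an $M$-admissible radius. By Theorem 1(a), this changes $\nu$ by at most a constant factor. The new $\sigma$ equals $1/T$, so $\nu\lesssim\sigma$ and Case 1 applies. ∎

## G Dependence on the Dimension

We prove Theorem 3. In this section constants are universal, and $\Theta$ denotes a quantity $(RT/\delta)^{Cd}$ whose constant may change from line to line.

Take an $m$-admissible radius with $m=C_2n_*/d$, where $C_2$ is large. The condition on $T$ ensures $r\le2$, so the constants in $\Theta$ do not depend on $C_2$. Let $\chi$ be the characteristic polynomial of $U_c'AU_c$. Cramer's rule and Cauchy's formula on $|z|=r$ give
$$|v_c|+|v_e|\le\Theta|v|,\quad\|U_c'A^j\|\le\Theta r^j,\quad\|B^{-j}\|\le\Theta r^{-j},\quad\|\chi(B)^{-1}\|\le\Theta^d.$$

Here we put $Z=\sum_{s=1}^TB^{-s}U'\eta_s$, so that
$$v'X_t=v_c'X_t+y'B^tZ-\sum_{t<s\le T}y'B^{t-s}U'\eta_s.\tag{12}$$
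With probability at least $1-\delta/3$ we have $\|E\|\le\Theta$ and $|Z|\le\Theta$, and $|w^*Z|\ge1/\Theta$ for the fixed left eigenvectors $w$ of $B$.

*A lower bound on $Y$.* Condition on $X_0$, $X_T$ and the states at odd times, as in Besag's coding method [Bes74]. The remaining states are independent Gaussians with covariance $(I+A'A)^{-1}$. On those times, project away from $\mathcal H$ and from the row space of the conditional means. This leaves at least $T/2-2d-1$ independent centered Gaussian columns. The standard bound on the least singular value of a Gaussian matrix gives, with probability at least $1-\delta/3$,
$$\operatorname{dist}(v'X,\mathcal H)\ge c\sqrt T\,|v|/R\quad\text{for all }v.\tag{13}$$

*Removing the future noise.* Repeat the interpolation argument of Appendix E with discs of common radius $\mu_*/\Theta$ and without the factor $\zeta^{k-T}$. Every unit vector then equals $p(B)Z$, where $\deg p<k$ and the coefficients of $p$ have norm at most $(\Theta/\mu_*)^d$. Thus
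$$\sigma_{\min}[Z,BZ,\dots,B^{k-1}Z]\ge(\mu_*/\Theta)^d.$$

Let $f=v'X$ have norm at most one. By (13), $|v|\le\Theta$. Apply the polynomial $\chi$ in the forward shift to (12). By Cayley–Hamilton, the first term becomes a moving average of at most $d$ noise vectors. Hence $|y'\chi(B)B^tZ|\le\Theta$ for $T-d\le t<T-d+k$. It follows that
$$|y|\le(\Theta/\mu_*)^d\,r^{-(T-d)}\le(\Theta/\mu_*)^d\,2^{-m/2}.$$

For large $C_2$, the last term of (12) therefore has norm at most $1/(1+\|E\|)$ as a sequence in $t$. So $f$ is within that distance of the space $\mathcal L$ spanned by $\mathcal H$ and the rows of $U_c'X$. Consequently
$$\|SY^{-1/2}\|\le1+2\|EP_{\mathcal L}\|.$$

*The martingale bound.* Let $Q$ consist of the rows of $U_c'X$ and an orthonormal basis of $\mathcal H$. It has at most $2d$ rows, and $\|Q\|\le\Theta r^T$. By (13), also $\sigma_{\min}(Q)\ge(\Theta r^T)^{-1}$. Applying (P4) with $\epsilon=(\Theta r^T)^{-2}$ gives, outside an event of probability $\delta/3$,
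$$\|EP_{\mathcal L}\|^2\le Cd(\log\Theta+m)\le Cn_*.$$
Finally, (13) gives $\|Y^{-1/2}\|\le CR/\sqrt T$. Multiplying the bounds on $\|SY^{-1/2}\|$ and $\|Y^{-1/2}\|$ proves the theorem. ∎
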